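# On the generic lower semicontinuity of the feasible set in optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the feasible set of a typical constraint system, in the sense of Baire category, is stable. A system consists of a nonempty family of lower semicontinuous inequalities on a Banach space $X$ and a closed constraint set. The functions are perturbed uniformly on bounded sets, and the set in the Attouch–Wets sense. We prove that the feasible set mapping is lower semicontinuous at the typical system when $X$ is finite-dimensional, and fails to be so at the typical system otherwise. When the supremum of the constraints is required to be finite and continuous, lower semicontinuity is typical if and only if $X$ is separable. When instead the constraint set is required to be convex, it is typical if $X$ has a locally uniformly rotund renorming, it is not typical if $X$ contains $\ell_\infty$, and it fails on a nonempty open set if $X$ contains $\ell_\infty/c_0$. For Dedekind σ-complete Banach lattices, this characterizes order continuity of the norm.

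## 1. Introduction

Let $X\neq\{0\}$ be a real Banach space and $T$ a nonempty index set. We deal with problems

$$\text{(P)}\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0\ \ (t\in T),\quad x\in C,$$

where $f,f_t:X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous (lsc) and $C$ is nonempty and closed. The system $\sigma=\{f_t;C\}$ has marginal function $g=\sup_t f_t$ and feasible set

$$\mathcal F(\sigma)=\{x\in C: g(x)\le0\}.$$

Dinh, Goberna and López [8] turn the set $\Theta$ of these systems into a complete metric space. Their results on the upper semicontinuity of the optimal value and of the optimal set rest on the Berge lower semicontinuity of $\mathcal F$. They characterize it by a Slater condition when the data are convex, $\operatorname{int}C\ne\emptyset$ and $g$ is upper semicontinuous (usc).

Since $\Theta$ is complete, one can ask whether this basic hypothesis holds for most systems. We study the question in $\Theta$ and in two subspaces, each suggested by one assumption of [8]:

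$$\Theta_c=\{\sigma: g\text{ is finite and usc, hence continuous}\},\qquad \Theta_v=\{\sigma: C\text{ is convex}\}.$$

Let $S$, $S_c$, $S_v$ be the sets of systems at which $\mathcal F$, restricted to $\Theta$, $\Theta_c$, $\Theta_v$ respectively, is lsc. Each space detects a different property of $X$.

1. $S$ is residual if $\dim X<\infty$ and meagre otherwise (Theorem 1).
2. $S_c$ is residual if and only if $X$ is separable (Theorem 2). If the density character of $X$ is uncountable and smaller than the dominating number $\mathfrak d$, then $S_c$ lacks the Baire property (Theorem 3).
3. $S_v$ is residual if $X$ has an equivalent locally uniformly rotund (LUR) norm (Theorem 4). It is not residual if $X$ contains $\ell_\infty$, and not dense if $X$ contains $\ell_\infty/c_0$ (Theorem 5).

The third item gives a characterization among Dedekind σ-complete Banach lattices (Corollary 1). We do not know whether residuality of $S_v$ implies LUR renormability for all Banach spaces.

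### 1.1. Antecedents

Table 1 lists related works.

| Ref. | Year | $X$ | Data | Type of result |
|---|---|---|---|---|
| [9] | 1951 | metric | usc compact-valued mappings | generic lower semicontinuity |
| [15] | 1987 | complete metric | function and closed set | generic well-posedness |
| [2] | 1991 | Banach | convex function and convex set | generic well-posedness |
| [11] | 2005 | Banach | convex programs | generic well-posedness |
| [7] | 2010 | locally convex | lsc systems, indicator metric for $C$ | stability at a given system |
| [8] | 2012 | Banach | lsc systems, Attouch–Wets metric for $C$ | stability at a given system |

*Table 1*

Fort's theorem [9] suggests a positive answer, but $\mathcal F$ is neither usc nor compact-valued. Generic well-posedness theorems, surveyed in [10], control a problem near one minimizer, whereas lower semicontinuity concerns all feasible points at once. The closest antecedents are [7] and [8], which do not discuss category. The change of metric between them is decisive, since with the metric of [7] lower semicontinuity is typical in every Banach space (Remark 2).

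Several ideas are borrowed. The countable tree in Theorem 2 is modelled on Scheepers' treatment of the Menger game [16], and Lemma 1 uses Ulam's observation that the continuum carries no countably complete free ultrafilter. Lemma 2 is the easy half of the renorming criterion of Moltó, Orihuela and Troyanski [14]. Lemma 8 and its iteration come from the classical proofs that $\ell_\infty$ has no LUR norm (see [6, §II.7]) and that $\ell_\infty/c_0$ has no strictly convex norm [4]. We combine them with a Bernstein-type recursion.

### 1.2. Organization

Notation and two auxiliary lemmas are in §2. In §3 we describe the parameter spaces and give criteria for lower semicontinuity at a given system. The spaces $\Theta$, $\Theta_c$ and $\Theta_v$ are treated in §4, §5 and §6, and §7 draws consequences for the optimal value and the optimal set.

## 2. Preliminaries

We write $B$ for the closed unit ball, $U(x,r)$ for an open ball, and $d_A$ for the distance function of $A$, with $d_\emptyset=+\infty$. A set is *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$. Such a set is closed. The mapping $\mathcal F$ is *lsc* at $\sigma$ if every open set meeting $\mathcal F(\sigma)$ also meets $\mathcal F(\sigma')$ for all $\sigma'$ near $\sigma$.

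We use two standard facts [12, §8].

- A set is meagre if every nonempty open set has a nonempty open subset in which it is meagre.
- Let two players alternately choose a decreasing sequence of nonempty open sets. If the second player can force the intersection to be contained in a given set, then that set is residual (Banach–Mazur).

The cardinal $\mathfrak d$ is the least number of compact sets covering $\mathbb N^{\mathbb N}$. It is uncountable, and $\aleph_1<\mathfrak d$ is consistent with ZFC [3].

**Lemma 1.** *Let $|A|\le\aleph_1$, and let an integer $n(u)$ be assigned to every $u:A\to\mathbb N$. Then some finite intersection of the sets $L_u=\{\alpha\in A:u(\alpha)\le n(u)\}$ is finite.*

*Proof.* Otherwise some free ultrafilter on $A$ contains all the $L_u$. It then contains a piece of every countable partition of $A$, so it is closed under countable intersections. Regard $A$ as a subset of $\{0,1\}^{\mathbb N}$. Each coordinate is constant on a member of the ultrafilter. The intersection of these members has at most one point, a contradiction. ∎

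A norm is LUR if $\|y_n\|\to\|x\|$ and $\|x+y_n\|\to2\|x\|$ imply $y_n\to x$.

**Lemma 2.** *Let the norm be LUR and $\varepsilon>0$. Then $X$ is a countable union of bounded sets $P$, each admitting $\gamma>0$ such that*

$$d_{\operatorname{conv}(P\setminus U(x,\varepsilon))}(x)\ge\gamma\qquad(x\in P).$$

*Proof.* For each $x$ choose a norm-one $\ell_x\in X^*$ with $\ell_x(x)=\|x\|$. By local uniform rotundity there is $m(x)\in\mathbb N$ such that $\|y\|\le\|x\|+1/m(x)$ and $\ell_x(y)\ge\|x\|-1/m(x)$ imply $\|y-x\|<\varepsilon$. For integers $m\ge1$ and $i\ge0$, take

$$P=\{x:m(x)=m,\ i/m\le\|x\|\le(i+1)/m\}.$$

If $x\in P$, then $\ell_x<\ell_x(x)-1/m$ on $P\setminus U(x,\varepsilon)$. So $\gamma=1/m$ works. ∎

## 3. The parameter spaces

With the convention $(+\infty)-(+\infty)=0$, put

$$d(h,h')=\sum_{k\ge1}2^{-k}\min\Big\{1,\sup_{kB}|h-h'|\Big\},\qquad \mathbf d(\sigma,\sigma')=\max\Big\{\sup_t d(f_t,f_t'),\ d(d_C,d_{C'})\Big\}.$$

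The space $(\Theta,\mathbf d)$ is complete and $\mathcal F$ has closed graph [8, Propositions 3 and 4]. The subspaces $\Theta_c$ and $\Theta_v$ are closed, and so is

$$\Theta_u=\{\sigma\in\Theta_c: g\text{ is uniformly continuous on bounded sets}\}.$$

The topology does not change under an equivalent renorming; for the sets $C$ this follows from [1, Corollary 3.1.8]. Define

$$\Delta_R(\sigma,\sigma')=\sup_{x\in RB}\max\Big\{\sup_t|f_t(x)-f_t'(x)|,\ |d_C(x)-d_{C'}(x)|\Big\}.$$

The sets $\{\sigma':\Delta_R(\sigma,\sigma')<\varepsilon\}$ form a base of open neighborhoods of $\sigma$, and $|g-g'|\le\Delta_R(\sigma,\sigma')$ on $RB$. We write $\sigma+\varphi=\{f_t+\varphi;C\}$. If $|\varphi|\le\varepsilon$ and $C'$ is within Hausdorff distance $\varepsilon$ of $C$, then $\{f_t+\varphi;C'\}$ is within $\varepsilon$ of $\sigma$ for $\mathbf d$ and for every $\Delta_R$.

Call $\sigma$ *flat* if $C$ contains a ball of positive radius on which $g=0$.

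**Lemma 3.** *Flat systems are dense in $\Theta$ and in $\Theta_c$.*

*Proof.* Given $\sigma$ and $R$, take $\|\bar x\|>2R+d_C(0)+1$ and a continuous $\chi:X\to[0,1]$ equal to $1$ on $RB$ and to $0$ on $\bar x+B$. With $0\cdot\infty=0$, each $\chi f_t$ is lsc, because $f_t$ is locally bounded below. The system $\sigma'=\{\chi f_t;\,C\cup(\bar x+B)\}$ is flat, has marginal function $\chi g$, and satisfies $\Delta_R(\sigma,\sigma')=0$. ∎

**Remark 1.** The ball need not be remote. Let $\sigma\in\Theta_c$, $\bar x\in C$ and $g(\bar x)=0$. Take a continuous $\chi:X\to[0,1]$ equal to $1$ on $\bar x+rB$ and to $0$ off $\bar x+2rB$. The flat systems $\{f_t-\chi g;\,C\cup(\bar x+rB)\}$ tend to $\sigma$ as $r\downarrow0$. So the instabilities of §4 and §5 can be placed near any such active point.

We now introduce two sets of strictly feasible points:

$$\mathcal G(\sigma)=\{x\in C: g\le-\delta\text{ on }x+\delta B\text{ for some }\delta>0\},\qquad \mathcal F_{SS}(\sigma)=\{x\in\operatorname{int}C:g(x)<0\}.$$

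The second is the set of strong Slater points of [8]. On $\Theta_c$ one has $\mathcal G(\sigma)=C\cap\{g<0\}$. For open $W\subset X$ put

$$\mathcal O(W)=\{\sigma:\mathcal G(\sigma)\cap W\ne\emptyset\}.$$

**Proposition 1.** *In each of the spaces $\Theta,\Theta_c,\Theta_u$, the set $\mathcal O(W)$ is the interior of $\{\sigma:\mathcal F(\sigma)\cap W\neq\emptyset\}$. Hence the restriction of $\mathcal F$ is lsc at $\sigma$ if and only if $\mathcal F(\sigma)=\operatorname{cl}\mathcal G(\sigma)$.*

*Proof.* If $\sigma\in\mathcal O(W)$, there are $x\in C$ and $\delta,R>0$ such that $x+2\delta B\subset W\cap RB$ and $g\le-2\delta$ on this ball. If $\Delta_R(\sigma,\sigma')<\delta$, some $x'\in C'$ satisfies $\|x'-x\|<\delta$, and $g'\le-\delta$ on $x'+\delta B$. Thus $\mathcal O(W)$ is open.

Now let $\sigma\notin\mathcal O(W)$ and $\varepsilon>0$. Then $C$ lies in the closure of

$$E=\{y:d_C(y)<\varepsilon\}\setminus\big(W\cap\{g\le-\varepsilon\}\big).$$

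A maximal $\varepsilon$-separated subset $C'$ of $E$ is within Hausdorff distance $\varepsilon$ of $C$. The system $\{f_t+\varepsilon;C'\}$ has no feasible point in $W$. ∎

**Lemma 4.** *Let $\sigma,\sigma'\in\Theta_v$, $x+\delta B\subset C\cap RB$ and $\Delta_R(\sigma,\sigma')<\delta/2$. Then $x+\frac\delta2B\subset C'$.*

*Proof.* Otherwise separation gives a norm-one $\ell\in X^*$ with $\sup_{C'}\ell\le\ell(x)+\delta/2$. Then $\sup_{x+\delta B}d_{C'}\ge\delta/2$, a contradiction. ∎

**Proposition 2.** *Let $\sigma\in\Theta_v$. If $\mathcal F(\sigma)=\operatorname{cl}\mathcal F_{SS}(\sigma)$, then $\sigma\in S_v$. The converse holds when $\operatorname{int}C\neq\emptyset$.*

*Proof.* By Lemma 4, a strong Slater point remains one under small perturbations in $\Theta_v$. For the converse we argue as in [8, Theorem 1]. If $z\in\operatorname{int}C$, the systems $\{f_t+1-s;\,z+s(C-z)\}$ tend to $\sigma$ as $s\uparrow1$, and their feasible sets lie in $\mathcal F_{SS}(\sigma)$. ∎

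## 4. Generic stability with lower semicontinuous constraints

In infinite dimension, typical closed sets can fail to avoid a given nowhere dense set. For a ball $Q=x+rB$, consider the open set

$$\mathcal U(Q)=\Big\{\sigma\in\Theta:\sup_Q d_C<r/20\Big\}.$$

**Lemma 5.** *If $\dim X=\infty$, every closed ball $Q_0$ of positive radius contains a closed nowhere dense set $N$ such that $\{\sigma:C\cap N\neq\emptyset\}$ is residual in $\mathcal U(Q_0)$.*

*Proof.* By Riesz's lemma there is a $\frac14$-separated sequence $(e_n)$ with $\|e_n\|=\frac12$. Given $Q=x+rB$, let $P_n$ be a maximal $\frac r{20n}$-separated subset of $D_n=x+re_n+\frac r{20}B$. The *successors* of $Q$ are the balls

$$p+\tfrac r{80n}B,\qquad p\in P_n,\ n\in\mathbb N.$$

They lie in $Q$. Two successors with different $n$ are at distance at least $r/8$, and two with the same $n$ at distance at least $r/(40n)$. So they form a discrete family: each point of $X$ has a neighborhood meeting at most one of them.

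Let $\mathcal Q_0=\{Q_0\}$, and let $\mathcal Q_{k+1}$ consist of the successors of the members of $\mathcal Q_k$. Each $\mathcal Q_k$ is discrete, so $N=\bigcap_k\bigcup\mathcal Q_k$ is closed. A connected subset of $N$ lies in a single member of each $\mathcal Q_k$, and the radii tend to zero. Hence $N$ has empty interior.

We describe a strategy for the second player in the Banach–Mazur game on $\mathcal U(Q_0)$. Suppose the first player has chosen $\mathcal V\subset\mathcal U(Q_k)$, where $Q_k\in\mathcal Q_k$ has radius $r$. Take $\sigma\in\mathcal V$. Its set $C$ meets every ball $D_n$ associated with $Q_k$. So for each $n$, some successor $Q'$ of $Q_k$ lies entirely within $r/(16n)$ of a point of $C$. For large $n$ we get $\{f_t;C\cup Q'\}\in\mathcal V\cap\mathcal U(Q')$. The second player puts $Q_{k+1}=Q'$ and plays $\mathcal V\cap\mathcal U(Q')$.

The balls $Q_k$ shrink to a point $z\in N$. Any system lying in all the $\mathcal U(Q_k)$ has $d_C(z)=0$, so $z\in C$. ∎

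**Theorem 1.** *If $\dim X<\infty$, then $S$ is residual in $\Theta$. If $\dim X=\infty$, then $S$ is meagre in $\Theta$.*

*Proof.* Let $\dim X<\infty$, and let $Q$ run over the closed balls with positive rational radii and centers in a countable dense set. Each set $\{\sigma:\mathcal F(\sigma)\cap Q\ne\emptyset\}$ is closed, since $Q$ is compact and $\mathcal F$ has closed graph. Outside the boundaries of these countably many sets, $\mathcal F$ is lsc.

Let $\dim X=\infty$, and let $\mathcal V$ be nonempty and open. Take a flat $\sigma\in\mathcal V$, with $g=0$ on $\bar x+2rB\subset C$. Apply Lemma 5 to $Q_0=\bar x+rB$. The function $\varphi$ equal to $-\varepsilon$ on $N$ and to $\varepsilon$ elsewhere is lsc, and $\sigma+\varphi\in\mathcal V$ for small $\varepsilon>0$. This system has an open neighborhood $\mathcal W\subset\mathcal V\cap\mathcal U(Q_0)$ such that

$$\{g'\le0\}\cap(\bar x+2rB)=N\qquad(\sigma'\in\mathcal W).$$

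As $N$ has empty interior, $\mathcal G(\sigma')$ misses $U(\bar x,2r)$ for all $\sigma'\in\mathcal W$. But $\mathcal F(\sigma')$ meets this ball for residually many $\sigma'\in\mathcal W$. By Proposition 1, $S$ is meagre in $\mathcal W$. Since $\mathcal V$ was arbitrary, $S$ is meagre. ∎

## 5. Generic stability with a continuous marginal function

When $g$ is continuous, any single feasible point becomes stable after $g$ is lowered slightly. We show that uncountably many locations cannot all be stabilized on a residual set.

Assume for the moment that $X$ is nonseparable, and fix a nonempty open $\mathcal V\subset\Theta_c$. Take a flat system in $\mathcal V$. The ball witnessing flatness contains points $x_\alpha$, $\alpha\in I$, with $|I|=\aleph_1$, which are $10r$-separated for all small $r\in(0,1)$. Replace $C$ by

$$C_0=\Big(C\setminus\bigcup_\alpha U(x_\alpha,3r)\Big)\cup\{x_\alpha:\alpha\in I\}.$$

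For small $r$, now fixed, the resulting system $\sigma_0$ belongs to $\mathcal V$. Choose $R\in\mathbb N$ with $x_\alpha+3rB\subset RB$ for all $\alpha$. The metric $\varrho=\max\{\mathbf d,\min\{1,\Delta_R\}\}$ is uniformly equivalent to $\mathbf d$.

If $\varrho(\sigma,\sigma_0)<r$, then each point of $C\cap RB$ is at distance less than $r$ from $C_0$. Therefore

$$C^\alpha:=C\cap(x_\alpha+2rB)\subset U(x_\alpha,r).\tag{5.1}$$

For such a $\sigma\in\Theta_c$, call $y$ an *$\alpha$-mark* if $y\in C^\alpha$, $g(y)=0$, and for every $\varepsilon>0$ there is $\eta>0$ with $g>-\varepsilon$ on $C^\alpha+\eta B$. In that case

$$y\in\mathcal F(\sigma)\cap(x_\alpha+rB),\qquad\sigma\notin\mathcal O(U(x_\alpha,2r)).\tag{5.2}$$

A *marked system* is a triple $(\sigma,A,y)$ such that $\varrho(\sigma,\sigma_0)<r$, $A\subset I$, and $y_\alpha$ is an $\alpha$-mark of $\sigma$ for each $\alpha\in A$. An example is $(\sigma_0,I,(x_\alpha))$.

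**Lemma 6.** *Let $(\sigma,A,y)$ be marked, let $\mathcal D\subset\Theta_c$ be open and dense, and let $\varepsilon>0$. There are countably many marked systems $(\sigma^j,A^j,y^j)$ such that $A\setminus\bigcup_jA^j$ is countable and*

$$\sigma^j\in\mathcal D,\quad\varrho(\sigma,\sigma^j)\le5\varepsilon,\quad A^j\subset A,\quad\|y^j_\alpha-y_\alpha\|\le2\varepsilon\ \ (\alpha\in A^j).$$

*Proof.* We may assume $\varrho(\sigma,\sigma_0)+5\varepsilon<r$. For an integer $m>1/\varepsilon$, put $\eta=1/m$ and

$$A_m=\{\alpha\in A:\ g>-\varepsilon\text{ on }C^\alpha+3\eta B,\ \ g<\varepsilon\text{ on }y_\alpha+3\eta B\}.$$

These sets cover $A$. So it suffices to fix $m$ and to cover all but finitely many points of $A_m$ by finitely many sets $A^j$.

Choose $v\in X$ and $\ell\in X^*$ of norm one with $\ell(v)=1$, and put $w(s)=1-4\operatorname{dist}(s,\mathbb Z)$. Let $\chi_\alpha:X\to[0,1]$ be continuous, equal to $1$ on $x_\alpha+2rB$ and to $0$ off $x_\alpha+3rB$. For $u:A_m\to\mathbb N$, define

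$$\varphi_u(x)=3\varepsilon\sum_{\alpha\in A_m}\chi_\alpha(x)\,w\big(u(\alpha)\ell(x)\big).$$

This function is continuous and $|\varphi_u|\le3\varepsilon$. Choose $\tau_u=\{h_t;E\}\in\mathcal D$ with $\varrho(\tau_u,\sigma+\varphi_u)<\eta$, and let $h$ be its marginal function. Choose an integer $n(u)\ge m$ such that $\mathcal D$ contains the closed $\varrho$-ball of radius $1/n(u)$ about $\tau_u$. Put

$$A_{m,u}=\{\alpha\in A_m:u(\alpha)>n(u)\}.$$

Fix $\alpha\in A_{m,u}$ and write $\delta=1/u(\alpha)<\eta$. Since $C^\alpha+3\eta B\subset x_\alpha+2rB$, we have

$$h>3\varepsilon\, w(\ell/\delta)-2\varepsilon\ \text{ on }C^\alpha+3\eta B,\qquad h<3\varepsilon\, w(\ell/\delta)+2\varepsilon\ \text{ on }y_\alpha+3\eta B.\tag{5.3}$$

Applying (5.1) to $\sigma$ and $\tau_u$, we see that $E^\alpha\subset C^\alpha+\eta B$ and that some $z\in E^\alpha$ satisfies $\|z-y_\alpha\|<\eta$.

For $x\in E^\alpha$, let $\hat x=x+sv$, where $s\in[0,\delta)$ is chosen so that $\ell(\hat x)/\delta\in\mathbb Z$. The ball $\hat x+\frac\delta{12}B$ lies in $C^\alpha+3\eta B$, and $w(\ell/\delta)\ge\frac23$ on it. Hence

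$$h>0\quad\text{on }\hat x+\tfrac\delta{12}B.\tag{5.4}$$

On the segment $[z,z+\delta v]\subset y_\alpha+2\eta B$, the function $w(\ell/\delta)$ takes both values $\pm1$. By (5.3), $h$ changes sign there, so it has a zero $y'_\alpha$ on the segment.

For every $\alpha\in A_{m,u}$, replace the part $E^\alpha$ of $E$ by

$$\operatorname{cl}\{\hat x:x\in E^\alpha\}\cup\{y'_\alpha\}\subset U(x_\alpha,2r).$$

The resulting set $E'$ is closed and within Hausdorff distance $1/n(u)$ of $E$. Thus $\sigma'=\{h_t;E'\}$ belongs to $\mathcal D$, and $\varrho(\sigma,\sigma')\le3\varepsilon+2\eta\le5\varepsilon$. By (5.4) and the continuity of $h$ at each $y'_\alpha$, the triple $(\sigma',A_{m,u},y')$ is marked. Also $\|y'_\alpha-y_\alpha\|\le2\varepsilon$.

By Lemma 1, finitely many of the sets $A_{m,u}$ cover all but finitely many points of $A_m$. ∎

**Theorem 2.** *If $X$ is separable, then $S_c$ is residual in $\Theta_c$. Otherwise $\Theta_c\setminus S_c$ is nonmeagre in every nonempty open subset of $\Theta_c$.*

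*Proof.* Let $X$ be separable, and let $W$ run over a countable base. If $\mathcal F(\sigma)$ meets $W$, then $\sigma-\varepsilon\in\mathcal O(W)$ for all $\varepsilon>0$, so $\sigma\in\operatorname{cl}\mathcal O(W)$. Hence $\mathcal F$ is lsc outside the boundaries of the open sets $\mathcal O(W)$.

Let $X$ be nonseparable, let $\mathcal V$ be as above, and let $\mathcal D_1,\mathcal D_2,\dots$ be open and dense. We must find a system in $\mathcal V\cap\bigcap_k\mathcal D_k$ outside $S_c$.

We build a countable tree of marked systems, each carrying a closed $\varrho$-ball of positive radius centered at its system. The root is $(\sigma_0,I,(x_\alpha))$, with a ball contained in $\mathcal V$. Given a node of level $k-1$ whose ball has radius $\rho$, obtain its children from Lemma 6 with $\mathcal D=\mathcal D_k$ and $\varepsilon=\rho/6$. Give each child a ball of radius at most $2^{-k}$, contained in $\mathcal D_k$ and in the ball of its parent.

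Only countably many indices are lost at each node. As $I$ is uncountable, some $\alpha\in I$ is lost at no node. There is therefore an infinite branch $(\sigma_k,A_k,y^k)$ with $\alpha\in A_k$ for all $k$. Along it, $\sigma_k$ converges to some $\sigma\in\mathcal V\cap\bigcap_k\mathcal D_k$, and $y^k_\alpha$ converges to some $y$.

Conditions (5.2) pass to the limit, because $\mathcal F$ has closed graph and $\mathcal O(U(x_\alpha,2r))$ is open. By Proposition 1, $\sigma\notin S_c$. ∎

In contrast with Theorem 1, "nonmeagre" cannot be improved here to "residual" in ZFC. To see this we need one more lemma.

**Lemma 7.** *For $k\in\mathbb N$, let $\mathcal R_k$ consist of those $\tau\in\Theta_c$ such that, for all $\sigma'$ near $\tau$,*

$$\mathcal F(\sigma')\cap kB\subset\{x:d_{\mathcal G(\tau)}(x)<1/k\}.$$

*Then $\mathcal R_k$ is dense in $\Theta_c$, for every $X$.*

*Proof.* Given $\sigma$ and $0<\eta<1/k$, put

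$$A=\{d_C<\eta\}\cap\{g<\eta\},\qquad\psi=\max\{0,1-d_A/\eta\},\qquad\tau=\{f_t-\eta\psi;\ \operatorname{cl}(C\cup A)\}.$$

Then $\mathbf d(\sigma,\tau)\le\eta$ and $A\subset\mathcal G(\tau)$. Let $\Delta_k(\tau,\sigma')<\eta$ and $x\in\mathcal F(\sigma')\cap kB$. If $d_A(x)\ge\eta$, then $\psi(x)=0$, so $g(x)<\eta$. Also $d_{C\cup A}(x)<\eta$ gives $d_C(x)<\eta$. This means $x\in A$, which is absurd. Hence $d_A(x)<\eta$ and $\tau\in\mathcal R_k$. ∎

**Theorem 3.** *If $X$ has a dense subset of cardinality less than $\mathfrak d$, then $S_c$ is nonmeagre in every nonempty open subset of $\Theta_c$. If, in addition, $X$ is nonseparable, then $S_c$ lacks the Baire property.*

*Proof.* Let $Z$ be such a dense subset. By Proposition 1, $\Theta_c\setminus S_c$ is covered by the sets

$$\mathcal M(z,j)=\{\sigma:\mathcal F(\sigma)\cap U(z,1/j)\neq\emptyset\}\setminus\mathcal O(U(z,2/j)),\qquad z\in Z,\ j\in\mathbb N.$$

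If $k\ge\max\{j,\|z\|+1\}$, no $\tau\in\mathcal R_k$ lies in $\operatorname{cl}\mathcal M(z,j)$. Indeed, either $\tau$ belongs to the open set $\mathcal O(U(z,2/j))$, or the systems near $\tau$ have no feasible point in $U(z,1/j)$.

Let $\mathcal V$ be nonempty and open, and let $\mathcal D_1,\mathcal D_2,\dots$ be open and dense. We define nonempty open sets $\mathcal V_s$, indexed by finite sequences $s$ in $\mathbb N$, starting with $\mathcal V_\emptyset=\mathcal V$. If $s$ has length $k-1$, choose $\tau_s\in\mathcal V_s\cap\mathcal R_k$. For each $n$, choose $\mathcal V_{sn}$ of diameter at most $2^{-k}$ with

$$\operatorname{cl}\mathcal V_{sn}\subset\mathcal V_s\cap\mathcal D_k\cap\{\sigma:\mathbf d(\sigma,\tau_s)<1/n\}.$$

Each $b\in\mathbb N^{\mathbb N}$ determines a limit system $\sigma_b\in\mathcal V\cap\bigcap_k\mathcal D_k$.

Fix $(z,j)$. For all $s$ beyond a fixed length, only finitely many $\mathcal V_{sn}$ meet $\mathcal M(z,j)$. The branches of a finitely branching tree form a compact set, so $\{b:\sigma_b\in\mathcal M(z,j)\}$ is covered by countably many compact sets. Fewer than $\mathfrak d$ compact sets arise altogether. Hence some $\sigma_b$ belongs to $S_c$.

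The last assertion follows from this and Theorem 2. ∎

Uniform continuity removes the restriction on $X$.

**Proposition 3.** *For every $X$, the restriction of $\mathcal F$ to $\Theta_u$ is lsc on a residual set.*

*Proof.* Given $\sigma\in\Theta_u$ and $\varepsilon>0$, take a maximal $\varepsilon$-separated $C'\subset C$. Put $P=C'\cap\{g>0\}$ and $\varphi=\varepsilon-2\min\{\varepsilon,d_P\}$. Then $|\varphi|\le\varepsilon$, and $|g+\varphi|\ge\varepsilon$ on $C'$. By uniform continuity, for each $k$ the system $\{f_t+\varphi;C'\}$ is interior to $\{\sigma'':g''\neq0\text{ at every point of }C''\cap kB\}$. These interiors are therefore dense, and $\mathcal F=\mathcal G$ on their intersection. ∎

**Remark 2.** In the metric of [7], closeness of $C'$ to $C$ means that they coincide on a large ball. Then lower semicontinuity is typical for arbitrary lsc data in every $X$. Indeed, for $0<\eta<1/k$ let $A=C\cap\{g<\eta\}$ and $\tau=\sigma-2\eta\max\{0,1-d_A/\eta\}$. For all $\sigma'$ near $\tau$, each point of $\mathcal F(\sigma')\cap kB$ is within $1/k$ of $A\cap(k+1)B\subset C'\cap\{g'<0\}$. So $\mathcal F(\sigma)=\operatorname{cl}(C\cap\{g<0\})$ on a residual set, and in that metric this equality implies lower semicontinuity.

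## 6. Generic stability with a convex constraint set

A convex set cannot be modified independently near different points. The answer in $\Theta_v$ therefore depends on the geometry of $X$.

**Theorem 4.** *If $X$ has an equivalent LUR norm, then $\mathcal F(\sigma)=\operatorname{cl}\mathcal F_{SS}(\sigma)$ on a residual subset of $\Theta_v$. In particular, $S_v$ is residual.*

*Proof.* Assume the norm is LUR. Fix $\varepsilon>0$ and one of the sets $P$ of Lemma 2, with its constant $\gamma$. Let $\mathcal H$ be the interior in $\Theta_v$ of

$$\{\sigma:\ d_{\mathcal F_{SS}(\sigma)}<\varepsilon\text{ on }\mathcal F(\sigma)\cap P\}.$$

It suffices to prove that $\mathcal H$ is dense. We then intersect over $\varepsilon=1/n$ and the corresponding sets $P$, and apply Proposition 2.

Let $\sigma\in\Theta_v$ and $\eta>0$, and take any $R$ with $P\subset RB$. Put

$$A=\{x\in P:d_C(x)<\eta,\ g(x)<\eta\}.$$

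If $A=\emptyset$, then $\mathcal F(\sigma')\cap P=\emptyset$ whenever $\Delta_R(\sigma,\sigma')<\eta$, so $\sigma\in\mathcal H$.

Otherwise let $q=d_{\operatorname{conv}A}$ and $R'=2R+d_C(0)+1$. Choose $\theta\in(0,1]$ such that $\theta\gamma\le\eta$ and $\theta q\le\eta$ on $R'B$. Put $\kappa=\theta\gamma/2$ and

$$E=\{d_C+\theta q\le\eta+\kappa\},\qquad\psi=\max\{0,1-d_A/\varepsilon\},\qquad\tau=\{f_t-2\eta\psi;\ E\}.$$

The set $E$ is closed and convex, and $C\cap R'B\subset E\subset\{d_C\le2\eta\}$. Since $d_C=d_{C\cap R'B}$ on $RB$, we get $\Delta_R(\sigma,\tau)\le2\eta$.

Write $h=g-2\eta\psi$. The function $d_C+\theta q$ is $2$-Lipschitz, which gives two facts.

- If $x\in A$, then $h(x)<-\eta$ and $x+\frac\kappa2B\subset E$.
- If $x\in P$ and $d_A(x)\ge\varepsilon$, then $\psi(x)=0$ and, by Lemma 2, $q(x)\ge\gamma$. As $x\notin A$, either $h(x)\ge\eta$ or $d_C(x)+\theta q(x)\ge\eta+2\kappa$. In the latter case $d_E(x)\ge\kappa/2$.

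Let $\sigma'\in\Theta_v$ satisfy $\Delta_{R+\kappa}(\tau,\sigma')<\kappa/4$. The first fact and Lemma 4 give $A\subset\mathcal F_{SS}(\sigma')$. The second gives $d_A<\varepsilon$ on $\mathcal F(\sigma')\cap P$. Thus $\tau\in\mathcal H$. ∎

For the negative results, let $K=\{-1,0,1\}^{\mathbb N}\setminus\{0\}\subset\ell_\infty$. If $J\subset\mathbb N$ is infinite and $a\in K$ vanishes on $J$, define the *cube*

$$Q(a,J)=\{x\in K:\ x=a\text{ off }J,\ \ x(j)=0\text{ for infinitely many }j\in J\}.$$

**Lemma 8.** *Let $p:\ell_\infty\to\mathbb R$ be convex and bounded on $K$, and let $\varepsilon>0$. Every cube $Q(a,J)$ contains a cube $Q(a',J')$, with $J'\subset J$, on which $p$ has oscillation at most $\varepsilon$.*

*Proof.* Let $M=\sup_{Q(a,J)}p$. Choose $a'\in Q(a,J)$ with $p(a')>M-\varepsilon/2$, and put $J'=\{j\in J:a'(j)=0\}$. If $x\in Q(a',J')$, both $x$ and $2a'-x$ belong to $Q(a,J)$. Therefore

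$$M\ge p(x)\ge2p(a')-p(2a'-x)>M-\varepsilon.\qquad∎$$

**Theorem 5.**

(i) *If $X$ contains an isomorphic copy of $\ell_\infty$, then $S_v$ is not residual in $\Theta_v$.*

(ii) *If $X$ contains an isomorphic copy of $\ell_\infty/c_0$, then $S_v$ is not dense in $\Theta_v$.*

*Proof.* After renorming $X$, we may assume that the copy is isometric.

Suppose $N\subset2B$ is $\frac12$-separated. Let $\sigma_N$ have constraint set $B$, with every $f_t$ equal to $-1$ on $N$ and to $1$ elsewhere. Put

$$\mathcal W=\{\sigma\in\Theta_v:\Delta_3(\sigma,\sigma_N)<1/4\}.$$

For $\sigma\in\mathcal W$, Lemma 4 gives $\frac12B\subset C$. As $C$ is convex and has no point of norm $2$, also $C\subset2B$. So the Minkowski gauge $p_C$ takes values in $[\frac12,2]$ on the unit sphere. If $\sigma,\sigma'\in\mathcal W$ and $\Delta_3(\sigma,\sigma')<\delta$, then $C'\subset(1+2\delta)C$ and conversely. Hence

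$$|p_C-p_{C'}|\le4\delta\quad\text{on }B.\tag{6.1}$$

Moreover, $\mathcal F(\sigma)=C\cap N$ and $\mathcal F_{SS}(\sigma)=(\operatorname{int}C)\cap N$, and both sets are closed. By Proposition 2, for $\sigma\in\mathcal W$,

$$\sigma\notin S_v\iff p_C(y)=1\text{ for some }y\in N.\tag{6.2}$$

(i) Give $K$ and $\Omega=\{0,1\}^{\mathbb N}$ their product topologies. There are continuum many pairs $(\xi,\zeta)$, where $\xi:\Omega\to K$ is continuous and injective and $\zeta:\Omega\to[\frac12,2]$ is continuous. By transfinite recursion, assign to each pair a point of $\xi(\Omega)$ not assigned before. This allows us to define $\lambda:K\to[\frac12,2]$ such that

$$\text{for each pair }(\xi,\zeta)\text{ there is }b\in\Omega\text{ with }\lambda(\xi(b))=\zeta(b).\tag{6.3}$$

The set $N=\{\lambda(x)x:x\in K\}$ is $\frac12$-separated. Form $\mathcal W$ as above, and let $\mathcal D_1,\mathcal D_2,\dots$ be open and dense in $\Theta_v$.

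We attach to each finite binary sequence $s$ a nonempty open set $\mathcal V_s$ and a cube $Q(a_s,J_s)$. Start with $\mathcal V_\emptyset=\mathcal W$ and any cube. Suppose $s$ has length $k$.

- Choose $\sigma\in\mathcal V_s\cap\mathcal D_{k+1}$. By Lemma 8, choose $Q(a',J')\subset Q(a_s,J_s)$ on which $p_C$ has oscillation at most $2^{-k}$.
- By (6.1), choose an open neighborhood $\mathcal V'$ of $\sigma$ on which all gauges are within $2^{-k}$ of $p_C$ on $B$. Take it of diameter at most $2^{-k}$ and with closure in $\mathcal V_s\cap\mathcal D_{k+1}$.
- Let $i<j$ be the two least elements of $J'$. For $e\in\{0,1\}$, put $\mathcal V_{se}=\mathcal V'$ and $J_{se}=J'\setminus\{i,j\}$, and obtain $a_{se}$ from $a'$ by setting its $j$th coordinate equal to $e$.

Each $b\in\Omega$ determines a limit system $\sigma_b\in\mathcal W\cap\bigcap_k\mathcal D_k$, with constraint set $C_b$. Along the initial segments $s$ of $b$, the vectors $a_s$ converge coordinatewise to some $\xi(b)$. This limit belongs to every cube along $b$, since it agrees with $a_s$ off $J_s$ and vanishes at the index $i$ of each later step.

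The map $\xi$ is injective, and it is continuous because $\min J_s$ exceeds the length of $s$. If $b$ and $b'$ share their first $k$ digits, then

$$|p_{C_b}(\xi(b))-p_{C_{b'}}(\xi(b'))|\le3\cdot2^{-k}.$$

So $\zeta(b)=1/p_{C_b}(\xi(b))$ is continuous. By (6.3), there is $b$ with $p_{C_b}\big(\lambda(\xi(b))\xi(b)\big)=1$. By (6.2), $\sigma_b\notin S_v$. Thus $S_v$ contains no countable intersection of open dense sets.

(ii) Consider only cubes $Q(a,J)$ for which $a$ has infinite support, and write $[x]$ for the class of $x$ modulo $c_0$. There are continuum many such cubes, and the image of each has continuum many elements. By transfinite recursion there is a function $\lambda$ from the union of these images into $[\frac12,2]$ that takes every value of $[\frac12,2]$ on each image. The set $N$ of all points $\lambda([x])[x]$ is $\frac12$-separated, since representatives of distinct classes differ at infinitely many coordinates.

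Let $\sigma\in\mathcal W$. Lemma 8 gives decreasing cubes $Q(a_k,J_k)$ on which the oscillation of $x\mapsto p_C([x])$ tends to zero. The coordinatewise limit of $(a_k)$ agrees with $a_k$ off $J_k$ for every $k$. Choose $j_1<j_2<\cdots$ with $j_k\in J_k$, and let $J=\{j_k:k\in\mathbb N\}$. Obtain $a$ from the limit by setting its coordinates in $J$ equal to zero.

Each $x\in Q(a,J)$ differs from an element of $Q(a_k,J_k)$ in only finitely many coordinates, for every $k$. Hence $p_C$ is constant on the image of $Q(a,J)$, and $\lambda$ takes the reciprocal value somewhere on that image. By (6.2), $\sigma\notin S_v$. Thus $\mathcal W\cap S_v=\emptyset$. ∎

**Corollary 1.** *For a Dedekind σ-complete Banach lattice $X$, the following are equivalent:*

(i) *$S_v$ is residual in $\Theta_v$;*

(ii) *$X$ contains no isomorphic copy of $\ell_\infty$;*

(iii) *the norm of $X$ is order continuous;*

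(iv) *$X$ has an equivalent LUR norm.*

*Proof.* Theorem 5 gives (i)⇒(ii), and Theorem 4 gives (iv)⇒(i). The implication (ii)⇒(iii) is [13, Propositions 1.a.7 and 1.a.8], and (iii)⇒(iv) is the renorming theorem of [5]. ∎

For instance, in an infinite-dimensional space $L_p(\mu)$, $1\le p\le\infty$, the set $S_v$ is residual exactly when $p<\infty$.

## 7. Stability of the optimal value and the optimal set

Let $\vartheta(f,\sigma)$ and $\mathcal F^{opt}(f,\sigma)$ be the optimal value and the optimal set of (P), with lsc objectives metrized by $d$. Let $\Theta_\diamond$ be one of $\Theta,\Theta_c,\Theta_v$, and $S_\diamond$ the corresponding set of stable systems. All systems below range over $\Theta_\diamond$.

**Corollary 2.** *A system $\sigma$ belongs to $S_\diamond$ if and only if $\vartheta$ is usc at $(f,\sigma)$ for every continuous $f:X\to\mathbb R$. In that case $\mathcal F^{opt}$ is closed at all these pairs. Hence Theorems 1–5 also describe the category of the set of systems whose optimal value is usc for all continuous objectives.*

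*Proof.* If $\sigma\in S_\diamond$, then $\vartheta$ is usc and $\mathcal F^{opt}$ is closed at $(f,\sigma)$ by [8, Theorems 3(i) and 7], whose proofs apply to any subspace of systems. Conversely, given $x\in\mathcal F(\sigma)$, take $f=\|\cdot-x\|$. Then $\vartheta(f,\sigma')=d_{\mathcal F(\sigma')}(x)$, and upper semicontinuity says that this distance tends to zero as $\sigma'\to\sigma$. ∎

**Remark 3.** In $\Theta_c$ and $\Theta_v$ the order of the quantifiers is essential. For each *fixed* continuous $f$, the function $\vartheta(f,\cdot)$ is usc on a residual set, whatever $X$ is. Indeed, if $\vartheta(f,\sigma)<q$, then $\{f_t-\varepsilon;\operatorname{cl}(C+\varepsilon B)\}$ is interior to $\{\vartheta(f,\cdot)<q\}$, by Proposition 1 or Lemma 4. So it suffices to discard the boundaries of these interiors for rational $q$. Theorems 2 and 5 show that no residual set serves all objectives when $X$ is nonseparable (for $\Theta_c$) or contains $\ell_\infty$ (for $\Theta_v$).

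## References

[1] G. Beer, *Topologies on Closed and Closed Convex Sets*, Kluwer, 1993.

[2] G. Beer, R. Lucchetti, Convex optimization and the epi-distance topology, *Trans. Amer. Math. Soc.* 327 (1991), 795–813.

[3] A. Blass, Combinatorial cardinal characteristics of the continuum, in *Handbook of Set Theory*, Springer, 2010.

[4] J. Bourgain, $\ell^\infty/c_0$ has no equivalent strictly convex norm, *Proc. Amer. Math. Soc.* 78 (1980), 225–226.

[5] W. J. Davis, N. Ghoussoub, J. Lindenstrauss, A lattice renorming theorem and applications to vector-valued processes, *Trans. Amer. Math. Soc.* 263 (1981), 531–540.

[6] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[7] N. Dinh, M. A. Goberna, M. A. López, On the stability of the feasible set in optimization problems, *SIAM J. Optim.* 20 (2010), 2254–2280.

[8] N. Dinh, M. A. Goberna, M. A. López, On the stability of the optimal value and the optimal set in optimization problems, *J. Convex Anal.* 19 (2012), 927–953.

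[9] M. K. Fort, Jr., Points of continuity of semi-continuous functions, *Publ. Math. Debrecen* 2 (1951), 100–102.

[10] A. Ioffe, R. E. Lucchetti, Generic well-posedness in minimization problems, *Abstr. Appl. Anal.* 2005, no. 4, 343–360.

[11] A. Ioffe, R. E. Lucchetti, Typical convex program is very well posed, *Math. Program.* 104 (2005), 483–499.

[12] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[13] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.

[14] A. Moltó, J. Orihuela, S. Troyanski, Locally uniformly rotund renorming and fragmentability, *Proc. London Math. Soc.* 75 (1997), 619–640.

[15] J. P. Revalski, Generic well-posedness in some classes of optimization problems, *Acta Univ. Carolin. Math. Phys.* 28 (1987), no. 2, 117–125.

[16] M. Scheepers, A direct proof of a theorem of Telgársky, *Proc. Amer. Math. Soc.* 123 (1995), 3483–3485.
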